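# Fair Estimation versus Fair Pricing at Every Fairness Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns demand from data and then optimizes prices can impose fairness in either step. Elmachtoub, Kim, and Tan (2026) determine which choice is better for consumers when there are two groups, demand is linear, and the fairness level is sufficiently small. We settle the comparison in their model at every fairness level. The thresholds are in closed form and require no further assumption on the parameters, although the fair estimation problem can have several local minima. The ranking changes at most twice under price fairness and at most once under demand fairness.

For any number of groups we give an exact test. It applies to all markets under demand fairness. Under price fairness it applies when the fitted choke prices differ by a factor of at most $7+4\sqrt3$, and this constant is sharp. In balanced markets, the ranking known for small fairness levels persists up to full parity for any number of groups. It also persists for nonlinear demand under a sharp curvature condition. When market sizes are estimated, however, it reverses before full parity under mild conditions.

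*Key words:* fairness; pricing; demand estimation; comparative statics

## 1. Introduction

Prices in insurance, lending, and online retail are often produced in two steps. A demand model is fitted to past sales, and a price is then optimized for each customer group. A seller who must limit the gap between groups, in prices or in access, can intervene in either step. Under *Fair-Estimate-then-Optimize* (FEO), the seller fits the best model whose profit-maximizing prices are fair. Under *Estimate-then-Fair-Optimize* (EFO), the seller fits the model freely and constrains the prices. The two approaches meet the same rule but generally produce different prices.

Elmachtoub, Kim, and Tan (2026), henceforth EKT, introduced this comparison. They measure fairness by a level $\alpha\in[0,1]$, where $\alpha=1$ is full parity. Their main result, Proposition 2, ranks FEO and EFO for two groups with linear demand and for $\alpha$ in an unspecified interval $(0,\xi)$. They note that closed-form comparisons at general $\alpha$ are hard to obtain, and they leave the theory for more groups and richer demand to future work. A rule that requires equal prices, however, sits at $\alpha=1$. This raises three questions. *How far does the local ranking extend? What replaces it afterward? Which conclusions survive in richer markets?*

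Our contributions are as follows.

1. In the model of EKT, we determine the ranking for every $\alpha\in(0,1]$ through three closed-form thresholds (Theorem 1). Their Proposition 2 is the case of small $\alpha$. The main obstacle is that FEO is nonconvex. We show that whenever EFO serves both groups, a single derivative tells on which side of the EFO prices every *global* FEO solution lies.
2. For any number of groups, we give an exact test and find the largest range of markets on which it is always valid (Theorem 2). In balanced markets, FEO is better for consumers under price fairness and EFO is better under demand fairness, for every $\alpha\in(0,1)$ (Corollary 1).
3. We show that the threshold structure follows from one monotonicity property (Theorem 3). We apply this to unknown market sizes, where the balanced-market ranking reverses (Proposition 1), and to a class of nonlinear demand functions (Proposition 2).

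### 1.1. Related Literature

**Fairness in pricing.** The price and demand criteria are due to Cohen et al. (2022), who study the seller's problem with known demand. The two-group EFO prices, and the level at which EFO abandons a group, come from their linear analysis; we rederive them for completeness. Xu et al. (2022) show that a cap on price differences leads the seller to clip prices to an interval, a structure we use for both FEO and EFO. Tightening such a cap gradually is a classical device in the study of price discrimination (Schmalensee 1981, Aguirre et al. 2010). These papers do not consider fairness in the estimation stage.

**Fairness in decision pipelines.** Chen and Hooker (2021) discuss placing welfare objectives in training or in post-processing. Osei (2026) studies how prediction error erodes a parity constraint imposed at decision time. To our knowledge, the only earlier results that rank FEO and EFO under parity constraints are the local ones of EKT, namely their Propositions 2, 3, and 5 and their Corollary 2.

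**Comparative statics.** Comparing two objectives through the ratio of their derivatives is an idea of Quah and Strulovici (2009). The exchange step in the proof of Theorem 3 is the standard one from Topkis (1978).

## 2. Modeling Framework

Sections 2.1–2.3 state the model of EKT with $K\ge2$ groups. Section 2.4 reduces both approaches to the choice of a single number.

### 2.1. Demand Model

A product with unit cost $c\ge0$ is sold to groups $g=0,\dots,K-1$. Group $g$ has mean demand $a_g+b_gp$, with known market size $a_g>0$ and unknown slope $b_g<0$. Writing $D_g(p)=\max\{0,a_g+b_gp\}$, consumer surplus and social welfare are

$$\mathcal S=\sum_g\int_{p_g}^\infty D_g(y)\,dy,\qquad \mathcal W=\mathcal S+\sum_g(p_g-c)D_g(p_g).$$

### 2.2. Pricing Pipeline

**Estimation stage.** The training loss is the sum of the groups' mean squared errors. Let $-\beta_g$ be the least squares slope of group $g$, and let $m_g>0$ be its mean squared historical price. Using a slope $\hat b_g$ instead raises the loss by $m_g(\hat b_g+\beta_g)^2$. As in EKT, we assume the following throughout.

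**Assumption 1.** For every $g$, $\beta_g>0$ and $a_g>\beta_gc$.

**Optimization stage.** A slope $\hat b_g<0$ with $a_g+\hat b_gc\ge0$ induces the price $c/2-a_g/(2\hat b_g)\ge c$. We restrict estimates to this set. Admitting steeper slopes and pricing them at cost, as EKT do, changes no solution. Define

$$u_g=\frac{a_g}{2\beta_g},\qquad k_g=m_ga_g,\qquad x=p-\frac c2 .$$

The unconstrained price is $p_g^{\rm LS}=u_g+c/2$. Fitted demand vanishes at the *choke price* $2u_g$, and a group charged at least this much is *priced out*. We label the groups so that $u_0\le\dots\le u_{K-1}$, and assume $r:=u_{K-1}/u_0>1$. A market is *balanced* if all $k_g$ are equal. This holds when the groups have equal sizes and equal mean squared historical prices.

### 2.3. Fairness Criteria

Let $z_g(p)=p$ under *price fairness*. Under *demand fairness*, assume $c>0$ and let $z_g(p)=\beta_gp/a_g$, which is one minus the normalized least squares demand. Let $\underline z$ and $\bar z$ be the smallest and largest of the values $z_g^{\rm LS}=z_g(p_g^{\rm LS})$. Prices are fair at level $\alpha\in(0,1]$ if

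$$\max_g z_g(p_g)-\min_g z_g(p_g)\le\delta:=(1-\alpha)(\bar z-\underline z).\tag{1}$$

For $K=2$, these are the parity-wise criteria of EKT. Under demand fairness, $z_g^{\rm LS}=\frac12+\frac{c}{4u_g}<1$.

### 2.4. Fair Estimation versus Fair Pricing

EFO maximizes fitted profit subject to (1). Up to the choke price, the fitted profit from group $g$ is $R_g^*-E_g(p)$, where

$$R_g^*=\beta_g(u_g-c/2)^2,\qquad E_g(p)=\beta_g(x-u_g)^2 .$$

Above the choke price it is zero. We call the difference between $R_g^*$ and fitted profit the *shortfall*.

FEO minimizes training loss subject to the induced prices satisfying (1). Inducing a price $p\ge c$ raises the loss by

$$\phi_g(p)=m_g\beta_g^2\,(1-u_g/x)^2 .$$

The two objectives are linked by the identity

$$\phi_g'(p)=h_g(p)\,E_g'(p),\qquad h_g(p)=\frac{k_g}{2x^3}.\tag{2}$$

We call $h_g$ the *stiffness* of group $g$. It is the training loss incurred per unit of fitted profit given up.

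Let $Z_g$ be the set of prices with $z_g(p)\in[\underline z,\bar z]$. The model has three properties, which we record for use in Section 4.

- **(P1)** Moving a price toward $p_g^{\rm LS}$, to a point of $Z_g$, strictly decreases $E_g$. For prices at least $c$, it also strictly decreases $\phi_g$.
- **(P2)** On $Z_g$, $E_g$ is a continuously differentiable and strictly convex function of $z_g$, with zero derivative at $z_g^{\rm LS}$.
- **(P3)** On $Z_g\cap[c,\infty)$, $\phi_g'=h_gE_g'$, where $h_g$ is continuous, positive, and strictly decreasing.

For $L\in I:=[\underline z,\bar z-\delta]$, let $P_g(L)$ be the price whose $z_g$-value is the point of $[L,L+\delta]$ closest to $z_g^{\rm LS}$. We call $L$ a *window*. Define

$$F(L)=\sum_g\phi_g(P_g(L)),\qquad I^c=\{L\in I: P_g(L)\ge c\text{ for all }g\}.$$

Under price fairness, $I^c=I$.

**Lemma 1.**

1. *The FEO prices are the vectors $P(L)$ where $L$ minimizes $F$ on $I^c$. The EFO prices are the vectors $P(L)$ where $L$ maximizes fitted profit on $I$, except that priced-out groups may be quoted higher prices.*
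2. *If $L<L'$, then $P(L)\le P(L')$ coordinatewise, and $\mathcal S$ is at least as large at $P(L)$. So is $\mathcal W$, provided no price in $P(L)$ is below $c$. Both inequalities are strict if some group whose price differs has positive true demand at $P(L)$.*

We quote priced-out groups the price $P_g(L)$, which is the tie-breaking rule most favorable to EFO. We say that **FEO is lower** if every FEO window lies strictly to the left of every EFO window, and we define **FEO is higher** symmetrically. With two groups, "lower" means that both prices are strictly lower.

By Lemma 1, the lower approach gives more surplus and welfare whatever the true slopes are. The one exception concerns welfare when EFO sells below cost, which can happen only under demand fairness. In that case the welfare ranking still holds in the linear model if the true slopes equal the fitted ones (see the remark after Lemma 2). All proofs are in Appendix A.

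## 3. Theoretical Analysis

### 3.1. Two Groups

**Theorem 1.** *Let $K=2$ and $\alpha\in(0,1]$. Define $\kappa=(k_1/k_0)^{1/3}$ and $\tau_b=\beta_0/\beta_1$.*

*1. Consider price fairness, and let*

$$\alpha_P=\frac{(r-\kappa)(1+\tau_b)}{(r-1)(\kappa+\tau_b)},\qquad \alpha_X=\sqrt{1+\tau_b}\;\frac{u_0-c/2}{u_1-u_0}.$$

- *(a) If $\alpha<\alpha_X$, EFO serves both groups. FEO is lower if $\alpha<\alpha_P$, coincides with EFO if $\alpha=\alpha_P$, and is higher if $\alpha>\alpha_P$.*
- *(b) If $\alpha>\alpha_X$, EFO prices out group 0, and FEO is lower.*
- *(c) If $\alpha=\alpha_X$, EFO has two windows. The conclusions of (a) apply to one and those of (b) to the other.*

*2. Consider demand fairness, and let $\omega=r^2/\tau_b$, $\rho=\frac c2\left(\frac1{u_0}-\frac1{u_1}\right)$, and*

$$\alpha_D=\frac{1+\omega}{\rho}\,\min\left\{\frac{\kappa-r}{r+\kappa\omega},\ \frac{2u_0-c}{2u_0\,\omega}\right\}.$$

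*FEO is lower if $\alpha<\alpha_D$, coincides with EFO if $\alpha=\alpha_D$, and is higher if $\alpha>\alpha_D$.*

The thresholds may fall outside $(0,1]$, in which case some regimes are empty. In the notation of EKT, $r=\tau_b/\tau_a$ and $\kappa=\tau_p/\tau_a$. Hence $\alpha_P>0$ exactly when $(\tau_p-\tau_b)(\tau_a-\tau_b)>0$, and $\alpha_D>0$ exactly when this product is negative. Taking $\alpha$ small recovers all four cases of their Proposition 2.

The intuition comes from (2). Fairness pushes one price up and the other down, and FEO shifts the adjustment toward the less stiff group. A group becomes less stiff as its price rises, so the balance moves toward higher prices as $\alpha$ grows. The second switch under price fairness has a different cause: EFO can abandon a group, whereas FEO always keeps adjusting both prices.

The local ranking can be misleading. Under price fairness, it reverses before full parity whenever $1<\kappa<r$ and $\alpha_X>1$.

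**Example 1.** Take Case 1a in Figure 2 of EKT, with population values in place of estimates. Here $a_0=a_1=1$, $\beta_0=0.08$, $\beta_1=0.05$, and $c=2$, and historical prices are uniform on $[4,8]$ and $[4,10]$. Then $\alpha_P\approx0.77$ and $\alpha_X>1$. FEO is better for consumers only up to $\alpha_P$.

**Example 2.** All three regimes can occur in one market. Let $c=0$, $a_0=a_1=1$, $\beta_0=1/2$, $\beta_1=1/8$, and $m_1=8m_0$. Under price fairness, FEO is lower on $(0,5/9)$, higher on $(5/9,\sqrt5/3)$, and lower again on $(\sqrt5/3,1]$.

### 3.2. Many Groups

With more groups, the ranking can be read from the EFO prices without solving FEO. Given an EFO solution, write $x_g=p_g^{\rm EFO}-c/2$ and

$$\Gamma=\sum_g\lambda_gk_g\,\frac{x_g-u_g}{x_g^3},$$

where $\lambda_g=\beta_g$ under price fairness and $\lambda_g=a_g$ under demand fairness. The *sign test* is the following statement: FEO is lower than this EFO solution if $\Gamma>0$, equal to it if $\Gamma=0$, and higher if $\Gamma<0$.

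**Theorem 2.** *Let $K\ge2$ and $\alpha\in(0,1]$.*

1. *Under price fairness with $r\le7+4\sqrt3$, FEO has a unique solution and the sign test holds.*
2. *For every $r>7+4\sqrt3$, the sign test fails under price fairness for some three-group market with that ratio and some $\alpha$.*
3. *Under demand fairness, FEO has a unique solution for every $r$. The sign test holds if $p_0^{\rm EFO}>c$. FEO is higher if $p_0^{\rm EFO}<c$. If $p_0^{\rm EFO}=c$, FEO is higher when $\Gamma<0$ and coincides with EFO otherwise.*

The proof of part 2 also shows that $F$ can have several local minima with only two groups. So Theorem 1, which places no limit on $r$, does not follow from unimodality.

The next result also places no limit on $r$, and it allows EFO to price groups out.

**Corollary 1.** *Let $K\ge2$.*

1. *If $k_0\ge\dots\ge k_{K-1}$, then under price fairness FEO is lower for every $\alpha\in(0,1)$, and lower or equal at $\alpha=1$.*
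2. *If $k_0/u_0^3\ge\dots\ge k_{K-1}/u_{K-1}^3$, then under demand fairness FEO is higher for every $\alpha\in(0,1]$.*

Balanced markets satisfy both conditions, so this extends Corollary 2 of EKT to any number of groups and to fairness levels up to full parity. For two groups with $\alpha_X>1$, Theorem 1 shows that each condition is also necessary.

## 4. Extensions

We now change the demand model or the estimator. In each extension, $E_g$ is the loss in fitted profit before demand is truncated at zero. The function $\phi_g(p)$ is the smallest increase in training loss among estimates that induce $p$. Under demand fairness, $z_g$ is again one minus normalized fitted demand.

With two groups, let $\uparrow$ denote the group with the smaller $z_g^{\rm LS}$, whose price is raised, and let $\downarrow$ denote the other.

**Theorem 3.** *Let $K=2$ and suppose (P1)–(P3) hold. There are $\alpha^*\in[0,1]$ and $\alpha_X\in(0,\infty]$, with $\alpha_X=\infty$ under demand fairness, such that for $\alpha\in(0,1]$:*

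1. *FEO is lower if $\alpha<\min\{\alpha^*,\alpha_X\}$.*
2. *FEO is higher if $\alpha^*<\alpha<\alpha_X$.*
3. *EFO prices out group $\uparrow$ and FEO is lower if $\alpha>\alpha_X$.*

*Moreover, $\alpha^*>0$ if and only if $h_\uparrow(p^{\rm LS}_\uparrow)>h_\downarrow(p^{\rm LS}_\downarrow)$.*

### 4.1. Unknown Market Sizes

Suppose intercepts and slopes are both estimated, and let $a_g$ now denote the least squares intercept. Let $\mu_g$ and $\sigma_g^2>0$ be the mean and variance of the historical prices of group $g$. We assume that

$$2p-c\ \ge\ \mu_g+\sigma_g/\sqrt3\qquad\text{for all }g\text{ and all }p\in Z_g.\tag{3}$$

Under price fairness, (3) says that the lowest fitted choke price exceeds each group's mean historical price by at least $1/\sqrt3\approx0.58$ standard deviations.

**Proposition 1.** *Let $K=2$ and suppose (3) holds.*

1. *Properties (P1)–(P3) hold under both criteria. With $v=2p-c-\mu_g$ and $V_g=2u_g-\mu_g$, the stiffness is*
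$$h_g(p)=\frac{4\beta_g\sigma_g^2\,(\sigma_g^2+vV_g)}{(\sigma_g^2+v^2)^2}.$$
2. *Suppose also that $a_0=a_1$, that the groups have the same $\mu_g$ and $\sigma_g$, and that all historical prices are below $2u_0$. If $\alpha_X>1$, then $0<\alpha^*<1$ under price fairness.*

Since EFO is unchanged, $\alpha_X$ is given by the formula in Theorem 1. Part 1 extends Proposition 5 of EKT to all fairness levels under (3), and the condition for $\alpha^*>0$ reduces to theirs. Part 2 contrasts with Corollary 1. Once market sizes are estimated, FEO is better for consumers under mild price fairness but worse near full parity, even with identical historical prices.

### 4.2. Nonlinear Demand

Let mean demand be $a_g+b_gf(p)$, with $a_g$ known. The function $f\ge0$ is continuous on $[0,\infty)$ and twice continuously differentiable with $f'>0$ on $(0,\infty)$. We assume that

$$J(p):=f(p)+(p-c)f'(p)$$

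is unbounded and satisfies $J'>0$ on $(c,\infty)$. Now $m_g$ is the sample mean of $f(p)^2$, and $f(c)$ replaces $c$ in Assumption 1 and in the restriction on estimates. Groups are labeled in increasing order of $p_g^{\rm LS}$, and $k_g=m_ga_g$ as before.

**Proposition 2.**

1. *Suppose $J'/J^3$ is strictly decreasing on $(c,\infty)$, that is, $J^{-2}$ is strictly convex. Then (P1)–(P3) hold under price fairness, and Corollary 1(1) holds for every $K$.*
2. *If $J'/J^3$ is strictly increasing on some interval above $c$, there is a balanced two-group market in which FEO is higher under price fairness for every $\alpha\in(0,1)$.*
3. *Part 1 applies to $f(p)=p^\gamma$ for every $\gamma>0$. For these functions (P1)–(P3) also hold under demand fairness. Under that criterion, FEO is higher in every balanced market, for every $K$ and every $\alpha\in(0,1]$.*

## 5. Conclusion

In the two-group linear model, three explicit thresholds determine which stage consumers prefer at every fairness level. A sign test answers the same question for many groups, and the threshold pattern persists whenever stiffness decreases with price. The right stage for a fairness rule therefore depends on how strict the rule is and on which parameters are estimated.

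Our results do not cover logistic demand or feature-based models with parameters shared across groups. In Section 4 we also obtain no closed form for $\alpha^*$. These questions remain open.

## References

Aguirre I, Cowan S, Vickers J (2010) Monopoly price discrimination and demand curvature. *American Economic Review* 100(4):1601–1615.

Chen VX, Hooker JN (2021) Fairness through social welfare optimization. arXiv:2102.00311.

Cohen MC, Elmachtoub AN, Lei X (2022) Price discrimination with fairness constraints. *Management Science* 68(12):8536–8552.

Elmachtoub AN, Kim H, Tan JY (2026) Learning fair demand models. arXiv:2606.06830.

Fieller EC (1954) Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B* 16(2):175–185.

Osei HA (2026) Fairness under prediction error in predict-then-optimize pipelines. arXiv:2610.18593.

Quah JKH, Strulovici B (2009) Comparative statics, informativeness, and the interval dominance order. *Econometrica* 77(6):1949–1992.

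Schmalensee R (1981) Output and welfare implications of monopolistic third-degree price discrimination. *American Economic Review* 71(1):242–247.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321.

Xu R, Zhang X, Cui P, Li B, Shen Z, Xu J (2022) Regulatory instruments for fair personalized pricing. arXiv:2202.04245.

## Appendix A. Proofs

Lemmas 1 and 2 use only (P1), (P2), and the continuity and positivity of $h_g$. They therefore apply to the models of Section 4 as well.

**Proof of Lemma 1.** The $z$-values of a fair price vector $p$ lie in some interval $[L_0,L_0+\delta]$. Let $L$ be the point of $I$ closest to $L_0$. We claim that each $P_g(L)$ lies between $p_g$ and $p_g^{\rm LS}$.

This is immediate if $L=L_0$. If $L_0<L=\underline z$, then either $P_g(L)=p_g^{\rm LS}$, or
$$z_g(p_g)<L+\delta=z_g(P_g(L))<z_g^{\rm LS}.$$
The case $L_0>L$ is symmetric.

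By (P1), replacing $p_g$ by a different value $P_g(L)$ strictly decreases $\phi_g$, and it preserves $p_g\ge c$. It also strictly increases fitted profit, unless the group is priced out at both prices. This proves part 1.

For part 2, each $P_g$ is nondecreasing in $L$. Where true demand is positive, a group's surplus has derivative $-D_g(p)$ and its welfare has derivative $(p-c)D_g'(p)$. Elsewhere both are constant. ∎

In window $L$, call group $g$ *raised* if $z_g^{\rm LS}<L$ and *lowered* if $z_g^{\rm LS}>L+\delta$. Let
$$e_g(L)=\frac{d}{dL}E_g(P_g(L)).$$
By (P2), $e_g$ is continuous and nondecreasing. It is positive for raised groups, negative for lowered groups, and zero otherwise. The sum $\sum_ge_g$ is strictly increasing on $I$, and

$$F'(L)=\sum_gh_g(P_g(L))\,e_g(L).\tag{4}$$

At the left endpoint of $I$, some group is lowered and none is raised. At the right endpoint the reverse holds. We write $L^E$ and $L^F$ for EFO and FEO windows.

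**Lemma 2.** *We have $L^E>\underline z$ and $\sum_ge_g(L^E)\ge0$, with equality if no group is priced out. Moreover:*

1. *Under price fairness, suppose that in every window each raised group is strictly stiffer than each lowered group. Then FEO is lower. If these inequalities are weak, FEO is lower or equal.*
2. *Suppose EFO prices out no group, and that in every window of $I^c$ each lowered group is strictly stiffer than each raised group. Then FEO is higher.*

**Proof.** The right derivative of the total shortfall is $\sum_ge_g$ with the terms of priced-out groups removed, and those terms are positive. This derivative is negative at $\underline z$, so $L^E>\underline z$. If $L^E$ is interior, the derivative is nonnegative there, and hence so is $\sum_ge_g$. At the right endpoint, $\sum_ge_g>0$. If no group is priced out, the total shortfall has derivative $\sum_ge_g$ near $L^E$. Then $L^E$ must be interior and the sum must vanish.

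For part 1, take $L\ge L^E$, so that some group is raised. If none is lowered, then $F'(L)>0$. Otherwise, let $h$ be the largest stiffness of a lowered group. By (4),

$$F'(L)=\sum_g(h_g-h)e_g+h\sum_ge_g .$$

Every term of the first sum is nonnegative, and the terms of raised groups are positive. The second sum is nonnegative. Thus $F'>0$ at and to the right of $L^E$, which gives $L^F<L^E$. With weak inequalities, the second sum still gives $F'(L)>0$ for $L>L^E$.

For part 2, $L^E$ is interior. If $L^E\notin I^c$, then $I^c$ lies to its right and we are done. Otherwise, for $L\in I^c$ with $L\le L^E$, some group is lowered and $\sum_ge_g\le0$. The same decomposition, with $h$ the largest stiffness of a raised group, gives $F'(L)<0$; this is immediate if no group is raised. Hence $L^F>L^E$. ∎

**Remark.** Consider demand fairness in the linear model with $b_g=-\beta_g$. Here $e_g=2a_g(P_g-p_g^{\rm LS})$. Summing over raised and lowered groups, for $L\ge L^E$ we get
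$$\frac{d\mathcal W}{dL}=-\sum a_g(P_g-c)=-\frac12\sum e_g-\sum a_g(p_g^{\rm LS}-c)<0 .$$
So when FEO is higher it has lower welfare, even if EFO sells below cost.

**Lemma 3.** *In the model of Section 2, consider demand fairness, or price fairness with $r\le7+4\sqrt3$. Extend $F$ to all of $I$ by the formula for $\phi_g$. There is an interior point $L^\circ$ of $I$ such that $F'(L)$ has the sign of $L-L^\circ$.*

**Proof.** The extension is well defined, since every price in $Z_g$ exceeds $c/2$. For $y>0$,

$$\frac{d}{dy}\left[e^{\nu y}\,\frac{y-1}{y^3}\right]=\frac{e^{\nu y}}{y^4}\left(\nu y^2-(\nu+2)y+3\right).$$

The quadratic has discriminant $\nu^2-8\nu+4$. The bracketed function is therefore strictly increasing for every $\nu\in[4-2\sqrt3,\,4+2\sqrt3]$.

While group $g$ is raised or lowered, its term in $F'$ is a positive constant times $(y_g-1)/y_g^3$, where $y_g=(P_g(L)-c/2)/u_g$. The variable $y_g$ is affine in $L$, with slope $1/u_g$ under price fairness and slope $2$ under demand fairness.

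Set $\theta=(4-2\sqrt3)/u_0$ in the first case and $\theta=2$ in the second. Then $e^{\theta L}$ is a constant multiple of $e^{\nu y_g}$, with $\nu=\theta u_g$ and $\nu=1$ respectively. Both values lie in the required interval, because $(4-2\sqrt3)(7+4\sqrt3)=4+2\sqrt3$.

Each term of $e^{\theta L}F'(L)$ is thus continuous and nondecreasing. The term of a group with $z_g^{\rm LS}=\underline z$ is strictly increasing. Finally, $F'$ is negative at the left endpoint of $I$ and positive at the right endpoint. ∎

**Proof of Theorem 1.** We begin with price fairness.

*Step 1: the EFO solution.* Let $T=\alpha(u_1-u_0)$. A window raises $p_0$ by some $s\in[0,T]$ and lowers $p_1$ by $T-s$. The total shortfall is

$$\min\left\{\beta_0s^2+\beta_1(T-s)^2,\ \ R_0^*+\beta_1(T-s)^2\right\}.$$

The first expression is minimized at $s=T/(1+\tau_b)$, with value $\beta_0T^2/(1+\tau_b)$. The second is minimized at $s=T$, with value $R_0^*$. The first value is smaller exactly when $\alpha<\alpha_X$, and the two are equal at $\alpha=\alpha_X$.

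The second solution prices out group 0 and is the right endpoint of $I$. Since $F'>0$ there, FEO is lower than it. This proves (b).

It remains to compare FEO with the first solution when $\alpha\le\alpha_X$. From now on, let

$$s=\frac{T}{1+\tau_b},\qquad t=T-s,\qquad x_0=u_0+s,\qquad x_1=u_1-t,$$

and let $p_g=x_g+c/2$. The condition $\alpha\le\alpha_X$ is equivalent to $s(s+t)\le(u_0-c/2)^2$. In particular, both groups are served and

$$st<u_0^2<u_0x_0.\tag{5}$$

*Step 2: a global lower bound on $F$.* The windows are $L^E+\eta$ with $\eta\in[-s,t]$. Let $q(\eta)=\eta-\eta^2/(2t)$, which has the sign of $\eta$ on this interval. We claim that

$$F(L^E+\eta)-F(L^E)>F'(L^E)\,q(\eta)\qquad\text{for }\eta\ne0.\tag{6}$$

For group 1 and $\zeta<t$, identity (2) gives

$$\phi_1'(p_1+\zeta)-\phi_1'(p_1)q'(\zeta)=k_1\beta_1(t-\zeta)\left(x_1^{-3}-(x_1+\zeta)^{-3}\right).$$

This has the sign of $\zeta$. Integrating from $0$ to $\eta$ yields
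$$\phi_1(p_1+\eta)-\phi_1(p_1)\ge\phi_1'(p_1)\,q(\eta).$$

For group 0, put $w=m_0\beta_0^2$ and $y=x_0+\eta>0$. We have

$$1-\frac{u_0}{y}=\frac{s}{x_0}+\frac{u_0\eta}{x_0y},\qquad \phi_0'(p_0)=\frac{2wu_0s}{x_0^3}.$$

Therefore

$$
\begin{aligned}
\phi_0(p_0+\eta)-\phi_0(p_0)-\phi_0'(p_0)q(\eta)
&=\frac{wu_0\eta^2}{x_0^3y^2}\left[u_0x_0-2sy+\frac{sy^2}{t}\right]\\
&=\frac{wu_0\eta^2}{x_0^3y^2}\left[\frac st(y-t)^2+u_0x_0-st\right].
\end{aligned}
$$

By (5), this is positive for $\eta\neq0$. Adding the bounds for the two groups proves (6).

*Step 3: the comparison.* Suppose $F'(L^E)>0$. By (6), no window to the right of $L^E$ is optimal for FEO. The interior point $L^E$ is not optimal either, so FEO is lower. Symmetrically, FEO is higher if $F'(L^E)<0$. If $F'(L^E)=0$, then (6) shows that $L^E$ is the unique minimizer.

At $L^E$ we have $e_0=-e_1>0$. By (2) and (4), $F'(L^E)$ has the sign of

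$$x_1-\kappa x_0=u_0\left[(r-\kappa)-\alpha(r-1)\frac{\kappa+\tau_b}{1+\tau_b}\right].$$

This is the sign of $\alpha_P-\alpha$, which proves (a) and (c).

*Demand fairness.* Now group 0 is lowered and group 1 is raised, and no window prices out a group. Write $x_0=u_0(1-t)$ and $x_1=u_1(1+s)$. The windows correspond to $s,t\ge0$ with $s+t=\alpha\rho$. EFO minimizes $\beta_0u_0^2t^2+\beta_1u_1^2s^2$, so

$$s=\frac{\alpha\rho}{1+\omega},\qquad t=\omega s .$$

Let $\alpha_1$ and $\alpha_2$ be the values obtained from the first and second terms in the formula for $\alpha_D$. By (2) and (4), $F'(L^E)$ has the sign of

$$\kappa x_0-x_1=u_0\left[(\kappa-r)-\alpha\rho\,\frac{r+\kappa\omega}{1+\omega}\right].$$

By Lemma 3, $L^\circ-L^E$ therefore has the sign of $\alpha-\alpha_1$.

The set $I^c$ consists of the windows with $L\ge L_c:=c/(2u_0)-\delta$. The difference $L_c-L^E$ has the sign of $c/2-x_0$, which is the sign of $\alpha-\alpha_2$. By Lemma 3, $L^F=\max\{L^\circ,L_c\}$. Hence $L^F-L^E$ has the sign of $\alpha-\min\{\alpha_1,\alpha_2\}=\alpha-\alpha_D$. ∎

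**Proof of Theorem 2.** By (2), $\Gamma=F'(L^E)$ under both criteria. In part 1, Lemma 3 gives $L^F=L^\circ$. In part 3, it gives $L^F=\max\{L^\circ,L_c\}$ with $L_c=c/(2u_0)-\delta$, and $L^E-L_c$ has the sign of $p_0^{\rm EFO}-c$. Both parts follow.

For part 2, let $c=0$, $u_0=1$, and $u_2=r$. The parameters $u_g$, $\beta_g$, and $w_g:=m_g\beta_g^2$ can be chosen independently, and $\phi_g$ depends only on $u_g$ and $w_g$.

Put $L_*=(3+\sqrt3)/2$, and choose $\alpha$ so that $L_*+\delta=(3-\sqrt3)r/2$. Then $0<\delta<r-1$, and $L_*$ is interior to $I$. Let $G(L)=\phi_0(L)+\phi_2(L+\delta)$, and choose $w_0$ and $w_2$ so that $G'(L_*)=0$. Direct differentiation gives

$$\frac{\phi_0''(L_*)}{\phi_0'(L_*)}=-(4-2\sqrt3),\qquad \frac{\phi_2''(L_*+\delta)}{|\phi_2'(L_*+\delta)|}=\frac{4+2\sqrt3}{r}.$$

Since $r>7+4\sqrt3$, we get $G''(L_*)<0$. So $G$ has a nondegenerate interior local maximum.

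We may assume that all minimizers of $G$ on $I$ lie on one side of this maximum. If they do not, increase $w_0$ slightly. The maximum moves continuously. Because $\phi_0$ is strictly increasing on $I$, every new minimizer lies at or to the left of the smallest old one.

Choose $L'$ close to the maximum, on the side opposite to the minimizers. Then either $G'(L')<0$ and all minimizers are left of $L'$, or $G'(L')>0$ and all are right of $L'$.

Now add group 1 with $u_1=L'$ and $w_1=1/N$, and set $(\beta_0,\beta_1,\beta_2)=(1,N^2,N)$. As $N\to\infty$, $F$ and $F'$ converge uniformly to $G$ and $G'$. The FEO windows therefore approach the set of minimizers of $G$.

The total shortfall at $L'$ is $N(r-\delta-L')^2+O(1)$. At any $L>L'$, group 1 alone has shortfall $N^2\min\{(L-L')^2,(L')^2\}$, so $\limsup L^E\le L'$. At any $L<L'$, group 2 alone has shortfall $N(r-\delta-L)^2$, so $\liminf L^E\ge L'$. Hence $L^E\to L'$ and $\Gamma\to G'(L')$. The sign test fails for large $N$. ∎

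**Proof of Corollary 1.** Let group $g$ be raised and group $j$ be lowered in some window.

Under price fairness, $u_g<u_j$, so $k_g\ge k_j$. Also $x_j=x_g+\delta$. By (2), $h_g\ge h_j$, strictly if $\alpha<1$. Lemma 2(1) gives part 1.

Under demand fairness, $x_j<u_j<u_g<x_g$. Hence
$$\frac{k_j}{x_j^3}>\frac{k_j}{u_j^3}\ge \frac{k_g}{u_g^3}>\frac{k_g}{x_g^3}.$$
Lemma 2(2) gives part 2. ∎

**Proof of Theorem 3.** Let $T=\alpha(\bar z-\underline z)$. A window raises $z_\uparrow$ by $s\ge0$ and lowers $z_\downarrow$ by $t\ge0$, where $s+t=T$. In these variables, write $A(s),B(t)$ for $E_\uparrow,E_\downarrow$, and $\psi(s),\chi(t)$ for $\phi_\uparrow,\phi_\downarrow$. The requirement that prices be at least $c$ becomes $t\le\bar t$, where $\bar t>0$ does not depend on $\alpha$.

By (P3), $\psi'=h_\uparrow A'$ and $\chi'=h_\downarrow B'$. Here $h_\uparrow$ is strictly decreasing in $s$, and $h_\downarrow$ is strictly increasing in $t$. In particular, $\chi$ is strictly convex.

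*The EFO solution.* Let $(s^E,t^E)$ minimize $A(s)+B(t)$ subject to $s+t=T$, so that $A'(s^E)=B'(t^E)$. Both coordinates and the minimum value increase strictly with $T$. Let $\alpha_X$ be the level at which this value reaches $R^*_\uparrow$, or $\infty$ if it never does. Under demand fairness it never does, since no window prices out a group.

As in Step 1 of Theorem 1, EFO chooses $(s^E,t^E)$ for $\alpha<\alpha_X$ and the right endpoint of $I$ for $\alpha>\alpha_X$. Part 3 follows, because $F'>0$ at that endpoint.

*First-order conditions.* Since $\psi'(0)=\chi'(0)=0$, every FEO solution has $s,t>0$. It satisfies $\psi'(s)\ge\chi'(t)$, with equality if $t<\bar t$. Comparing $A'(s)$ with $B'(t)$ gives

$$s\le s^E\ \Longrightarrow\ h_\uparrow(s)\ge h_\downarrow(t),\tag{7}$$

$$s\ge s^E\text{ and }t<\bar t\ \Longrightarrow\ h_\uparrow(s)\le h_\downarrow(t).\tag{8}$$

*Monotonicity.* Let $(s,t)$ and $(s',t')$ be FEO solutions at $T$ and $T'>T$. We claim that $s'\ge s$. Otherwise, $T-s'$ and $T'-s$ both lie strictly between $t$ and $t'$, and they sum to $t+t'$. The pairs $(s',T-s')$ and $(s,T'-s)$ are then feasible at $T$ and $T'$. By strict convexity of $\chi$, their combined loss is smaller than that of the two solutions. This is a contradiction.

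*Single crossing.* Suppose $s\ge s^E(T)$ but $s'\le s^E(T')$. Then
$$t\le t^E(T)<t^E(T')\le t'\le\bar t.$$
Using $s'\ge s$ and (8), we obtain

$$h_\uparrow(s')\le h_\uparrow(s)\le h_\downarrow(t)<h_\downarrow(t'),$$

which contradicts (7) at $T'$. So once some FEO solution has $s\ge s^E$, every FEO solution at a higher level has $s>s^E$. Let $\alpha^*$ be the infimum of the levels at which some FEO solution has $s\ge s^E$, or $1$ if there are none. Parts 1 and 2 follow.

If $h_\uparrow(0)\le h_\downarrow(0)$, then $h_\uparrow(s)<h_\downarrow(t)$ at every FEO solution, and (7) gives $\alpha^*=0$. If $h_\uparrow(0)>h_\downarrow(0)$, then for small $T$ we have $t<\bar t$ and $h_\uparrow(s)>h_\downarrow(t)$. In that case (8) gives $\alpha^*>0$. ∎

**Proof of Proposition 1.** The functions $E_g$ and $z_g$ are unchanged, so only $\phi_g$ needs attention. We drop the index $g$.

An estimate induces the price $p$ exactly when it is a line with choke price $2p-c$ and some slope $-\hat\beta<0$. The increase in loss is the mean squared distance between this line and the least squares line at the historical prices. That distance equals

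$$(\hat\beta v-\beta V)^2+\sigma^2(\hat\beta-\beta)^2=\left\|\hat\beta\,(\sigma,v)-\beta\,(\sigma,V)\right\|^2 .$$

Let $\vartheta=|\arctan(v/\sigma)-\arctan(V/\sigma)|$. The infimum over $\hat\beta>0$ is
$$\beta^2(\sigma^2+V^2)\sin^2\left(\min\{\vartheta,\pi/2\}\right).$$
On $Z_g$, condition (3) gives $v,V>0$. Hence $\vartheta<\pi/2$ there, the infimum is attained, and (P1) follows. On $Z_g$ we obtain

$$\phi(p)=\frac{\beta^2\sigma^2(v-V)^2}{\sigma^2+v^2},$$

which is the ratio familiar from Fieller (1954). Differentiating and dividing by $E'(p)=\beta(v-V)$ gives the stated stiffness, which is positive. Its derivative has the sign of
$$V(\sigma^2-3v^2)-4v\sigma^2,$$
and this is negative by (3). Thus (P3) holds, which proves part 1.

For part 2, we have $\beta_0>\beta_1$ and $0<V_0<V_1$. Since $h_g(p_g^{\rm LS})=4\beta_g\sigma^2/(\sigma^2+V_g^2)$, Theorem 3 gives $\alpha^*>0$.

Next, let $a$ be the common intercept, so that $\beta_gV_g=a-\beta_g\mu$. At a common price $p\in[p_0^{\rm LS},p_1^{\rm LS}]$,

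$$h_0(p)-h_1(p)=\frac{4\sigma^2(\beta_0-\beta_1)(\sigma^2-v\mu)}{(\sigma^2+v^2)^2}.$$

All historical prices lie in $[0,2u_0)$, so $\mu^2+\sigma^2<2u_0\mu$. Thus $\sigma^2<\mu V_0\le\mu v$, and $h_0<h_1$ on this compact interval. By uniform continuity, $h_0(L)<h_1(L+\delta)$ in every window once $\delta$ is small enough. Lemma 2(2) then shows that FEO is higher for all $\alpha$ near $1$. Hence $\alpha^*<1$. ∎

**Proof of Proposition 2.** Before truncation, the fitted marginal profit is $a_g-\beta_gJ(p)$. It is positive for $p<c$, because $J(p)<f(c)$ there. A price $p\ge c$ is induced by the slope $-a_g/J(p)$. Hence

$$E_g'=\beta_gJ-a_g,\qquad \phi_g=m_g\left(\frac{a_g}{J}-\beta_g\right)^2,\qquad h_g=\frac{2k_gJ'}{J^3}.$$

These formulas give (P1), and they give (P2) under price fairness.

*Part 1.* The hypothesis is exactly (P3). If $k_0\ge\dots\ge k_{K-1}$, each raised group has a weakly larger $k_g$ and a weakly lower price than each lowered group. Its price is strictly lower when $\alpha<1$. Lemma 2(1) applies.

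*Part 2.* Take equal market sizes $a$ and equal historical prices. Choose $p_0^{\rm LS}<p_1^{\rm LS}$ in the given interval by setting $\beta_g=a/J(p_g^{\rm LS})$. Take them close enough that group 0 has positive fitted demand at $p_1^{\rm LS}$. Then no window prices out a group. For $\alpha<1$, the lowered group has the higher price and is therefore strictly stiffer. Lemma 2(2) applies.

*Part 3.* Here $J(p)=p^{\gamma-1}\left((1+\gamma)p-c\gamma\right)$, and $J'>0$ on $(c,\infty)$. For $\gamma\le1$, $J$ is concave, and for $\gamma\ge1$, $\log J$ is concave. In both cases $J'/J$ is nonincreasing, so $J'/J^3$ is strictly decreasing.

Under demand fairness, $z_g(p)=\beta_gp^\gamma/a_g$ and

$$z_g^{\rm LS}=\frac{p_g^{\rm LS}}{(1+\gamma)p_g^{\rm LS}-c\gamma}\in\left(\frac1{1+\gamma},\,1\right).$$

As a function of $z$, fitted profit is $a_g(1-z)(C_gz^{1/\gamma}-c)$ for a constant $C_g>0$. Its second derivative has the sign of $(1-\gamma)-(1+\gamma)z$, which is negative on $[\underline z,\bar z]$. This gives (P2).

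Finally, $z_g^{\rm LS}$ is strictly decreasing in $p_g^{\rm LS}$. If group $j$ is lowered and group $g$ is raised, then
$$P_j(L)<p_j^{\rm LS}<p_g^{\rm LS}<P_g(L).$$
In a balanced market, group $j$ is therefore strictly stiffer in every window of $I^c$. Lemma 2(2) completes the proof. ∎
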